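# Pivot bounds for randomly projected linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replacing the equality constraints of a linear program by $k$ random combinations gives a smaller program. We ask whether it also gives one that is easy for the simplex method. Take a feasible program with $n$ columns and positive, nondegenerate costs. Suppose that, in any set formed by the right-hand side and at most $k$ linearly independent columns, each normalized vector has distance at least $\delta$ from the span of the others. We prove that the parametric dual simplex method, inserting Gaussian combinations one at a time, solves the projected program exactly in $O(\Delta\delta^{-2}k^2\log^{3/2}(nM))$ expected pivots. Here $\Delta\le\sqrt k$ bounds the norms of these column submatrices, and $M$ measures the range of the costs and the optimal value. No data are perturbed. For this method the factor $k^2$ and a polynomial dependence on $1/\delta$ are both necessary. We give explicit conditions under which the bound applies to quantile regression and network flows.

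## 1 Introduction

Liberti, Poirion and Vu [10] approximate a Linear Program (LP)

$$\mathscr P\equiv\min\{c^\top x\mid Ax=b\wedge x\ge0\},\tag{1}$$

where $A$ is $m\times n$, by drawing a random $k\times m$ matrix $T$ with $k\ll m$ and solving

$$T\mathscr P\equiv\min\{c^\top x\mid TAx=Tb\wedge x\ge0\}.\tag{2}$$

Their work and its successors [13, 8] compare the optimal values $v(\mathscr P)$ and $v(T\mathscr P)$. It is also reported in [10] that a badly scaled instance, on which the solver failed, became easy after projection. This raises a different question. Eq. (2) is a random LP, even when Eq. (1) is chosen by an adversary. Does the randomness of $T$ alone make the simplex method fast?

Some hypothesis is needed: if $A$ has rank $k$ and $\mathscr P$ is feasible, then Eq. (2) is almost surely equivalent to Eq. (1). We show that, for Gaussian $T$ and a feasible LP with positive, nondegenerate costs, it suffices that $b$ together with any $k$ or fewer independent columns be well conditioned. When this conditioning is bounded, $O(k^2\log^{3/2}(nM))$ expected pivots suffice, starting from scratch (Thm. 3.5). The bound does not involve $m$, and the scales of the columns and costs enter only through $\log M$. To our knowledge, this is the first bound on the pivots for Eq. (2) that exploits the projection.

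The method we analyse is Borgwardt's dimension-by-dimension algorithm [3], applied to the dual of Eq. (2). His analysis requires independent, rotationally symmetric columns. The quadratic bound of [1] requires a distribution that is invariant under sign changes of single columns. Smoothed analysis, from [12, 6] to the $O(\sigma^{-1/2}k^{11/4}\log^{7/4}n)$ bound of [2] for small noise $\sigma$, requires independent noise in every column. The matrix $TA$ fits none of these models. When $n>m$ its columns obey all the linear relations among those of $A$, and typically each column is determined by the others.

There are also bounds polynomial in the dimension and in $1/\delta$ for matrices with the $\delta$-distance property [4, 5], on which our hypothesis is modelled. These would have to be applied to $TA$, and the projection does not preserve that property. Indeed, if any $k\ge2$ columns of $TA$ are linearly independent, factoring out $k-2$ of them leaves $n-k+2$ lines in a plane. So the parameter of $TA$ is at most $\pi/(n-k+2)$, however good that of $A$ is.

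As in [3, 12, 6], our proof conditions on a dual solution. The dual feasibility of a basis depends on only one combination of the rows of $T$. The remaining randomness gives the primal solution an explicit density, regardless of how the nonbasic columns depend on the basic ones.

Sect. 2 states the assumptions and the method, and Sect. 3 proves the bound. Sect. 4 shows what cannot be improved and treats network flows. Sect. 5 treats quantile regression.

## 2 Solving the projected LP row by row

Rescaling $b$, $c$, or a column together with its cost does not change which bases are optimal. We therefore take $\|A_j\|=\|b\|=1$ and $\min_jc_j=1$, and set

$$M=\max\{c_1,\dots,c_n,v(\mathscr P)\}.$$

Unmarked norms are Euclidean or spectral, and $C$ denotes universal constants. An index set $S$ is *independent* if the columns of $A_S$ are linearly independent.

**2.1 Assumption**

(a) $\mathscr P$ is feasible and $c>0$.

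(b) If $S$ is dependent and $|S|\le k+1$, the system $A_S^\top y=c_S$ has no solution.

(c) If $S$ is independent and $|S|\le k$, every column of $(A_S\,|\,b)$ has distance at least $\delta>0$ from the span of the others, and $\|A_S\|\le\Delta$.

Condition (b) is what we mean by nondegenerate costs, and it holds for almost every $c$. One can always take $\Delta=\sqrt k$. If all inner products between distinct columns of $(A\,|\,b)$ are at most $1/(2k)$ in absolute value, Gershgorin's theorem allows $\delta^2=1/2$ and $\Delta^2=3/2$. Conditions (a) and (c) imply $n\ge\operatorname{rank}A>k$.

Let $T$ have independent standard normal entries and rows $t_1,\dots,t_k$. Let $T_d$ consist of the first $d$ rows, and put $v_d=v(T_d\mathscr P)$. Almost surely,

$$0<v_1\le\dots\le v_k\le M.$$

Stage 1 of the method solves $T_1\mathscr P$ by a ratio test, which we count as one pivot. Stage $d\ge2$ uses the parametric LP

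$$v(\lambda)=\min\{c^\top x\mid T_d(b-Ax)=\lambda z\wedge x\ge0\},\tag{3}$$

where $z$ is the last coordinate vector of $\mathbb R^d$. The function $v$ is convex and $v(0)=v_d$. Its minimum is $v_{d-1}$, attained at $\lambda_0=t_d^\top(b-Ax')$, where $x'$ is the previous optimum.

The stage appends the new row with $\lambda$ as a basic variable and pivots $\lambda$ out by a dual ratio test. It then moves $\lambda$ from $\lambda_0$ to $0$ by the dual form of the Gass–Saaty rule [9]: a basic variable leaves when it reaches zero, and the dual ratio test selects its replacement. The number $N_d$ of pivots is the number of bases that are optimal for some $\lambda$ strictly between $\lambda_0$ and $0$. We put $N=N_1+\dots+N_k$.

In the analysis of stage $d$ we write $T$ for $T_d$, and take $z$ to be an independent standard normal vector. Given $z$, a rotation of the rows aligns $z$ with the last axis and preserves the law of $T$. Hence the law of $(N_d,v_{d-1},v_d)$ is unchanged, and after this rotation

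$$\lambda_0=t_d^\top(b-Ax')/\|z\|,\qquad t_d,\ x',\ z\text{ independent}.\tag{4}$$

A *basis* is an independent set $S$ of size $d$. Its primal and dual solutions are

$$x^S(\lambda)=(TA_S)^{-1}(Tb-\lambda z),\qquad y^S=(TA_S)^{-\top}c_S.$$

Linearly independent vectors are mapped by $T$ to vectors with a joint density. Together with Assumption 2.1, this shows that almost surely, for every basis $S$:

- $TA_S$ is invertible, and no dual constraint outside $S$ is tight at $y^S$;
- the slope $-z^\top y^S$ is nonzero;
- the coordinates of $x^S(\lambda)$ are nonconstant and vanish at distinct nonzero values of $\lambda$.

Thus the method is well defined, $\lambda_0$ is the unique minimizer of $v$, and the optimality intervals of the bases tile the domain of $v$.

## 3 Counting the pivots

Fix a stage $d\ge2$ and a basis $S$. We embed $\mathbb R^m$ in $\mathbb R^{m+1}$, with extra unit vector $e$, and extend $T$ by $Te=z$. Put

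$$b_\lambda=b-\lambda e,\qquad r=b_\lambda-A_Sx,\qquad v=c_S^\top x,$$

so that $x^S(\lambda)$ is the solution of $Tr=0$. A dot denotes a derivative in $\lambda$ along this solution.

Let $L=\{A_Sx\mid c_S^\top x=0\}$, let the $d-1$ columns of $B$ be an orthonormal basis of $L$, and let $\Pi$ project $\mathbb R^{m+1}$ orthogonally onto $L^\perp$. There is a vector $a\ne0$ with $\Pi A_Sx=(c_S^\top x)a$ for all $x$. We put

$$\omega=\Pi r=\Pi b_\lambda-va.$$

Then $\omega=b_\lambda-A_S\bar x$ for some $\bar x$ of cost $v$. The angle between $b$ and the range of $A_S$ has sine at least $\delta$, so $\|b-A_S\bar x\|\ge\delta\max\{1,\|A_S\bar x\|\}$. This gives the first of the following two chains, and the definition of $a$ gives the second:

$$\|r\|\ge\|\omega\|\ge\max\{|\lambda|,\ \delta\|b_\lambda\|,\ \delta|v|\,\|a\|\},\qquad\|c_S\|_1\|a\|\le\|A_S\mathbf 1\|\le\Delta\sqrt d.\tag{5}$$

Let $\vartheta\in\mathbb R^d$ be the unit normal to the range of $TB$ with $\vartheta^\top Ta>0$. Define $h\in\mathbb R^m$, $\zeta$, $\mu$ and $\Xi$ by

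$$T^\top\vartheta=h+\zeta e,\qquad\mu=1/(h^\top a),\qquad\Xi=(TB)^+T\Pi,$$

where $^+$ denotes the pseudoinverse.

We use two facts about a $q\times q$ Wishart matrix $W$ with $f\ge q$ degrees of freedom and scale $\Sigma$ [11, Sect. 3.2]. Up to a factor depending only on $f$ and $q$, its density is

$$(\det\Sigma)^{-f/2}(\det W)^{(f-q-1)/2}\exp(-\tfrac12\operatorname{tr}\Sigma^{-1}W).$$

For fixed $u\ne0$, the ratio $u^\top\Sigma^{-1}u/u^\top W^{-1}u$ has law $\chi^2_{f-q+1}$.

**3.1 Lemma**
*The dual feasibility of $S$ depends only on $h$. Given $h$, and for $\lambda>0$, the vector $x^S(\lambda)$ has density*

$$p_\lambda(x)\ \propto\ \exp(-\zeta^2/2)\,\|\omega\|^2\,\|r\|^{-(d+1)},\qquad\text{where }\zeta=\frac{h^\top b-v/\mu}{\lambda}.\tag{6}$$

*Proof.* Since $h\perp L$, we have $A_S^\top h=c_S/\mu$. Hence $y^S=\mu\vartheta$, and dual feasibility reads $\mu A^\top h\le c$.

The matrices $TB$ and $T\Pi$ are independent. Given $TB$, the components of $T\Pi$ along and orthogonal to the range of $TB$ are independent standard Gaussians. The first determines $\Xi$ and the second determines $(h,\zeta)$. So $h$, $\zeta$ and $\Xi$ are independent, and $\zeta$ is standard normal. The sign convention for $\vartheta$ affects only the law of $h$.

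Splitting $Tr=0$ into the same two components gives

$$v=\mu(h^\top b-\lambda\zeta),\qquad r=\omega-B\Xi\omega.\tag{7}$$

In particular, $(h,\zeta)$ determines $\omega$. Put $e_1=\omega/\|\omega\|$ and $\xi_1=\Xi e_1$. The matrix $W=(TB)^\top TB$ is Wishart with $q=d-1$, $f=d$ and $\Sigma=I$. Given $W$, the images under $\Xi$ of orthonormal vectors of $L^\perp$ are independent $\mathcal N(0,W^{-1})$ vectors. So $(W,\xi_1)$ has density proportional to

$$(\det W)^{1/2}\exp\big(-\tfrac12\operatorname{tr}(I+\xi_1\xi_1^\top)W\big).\tag{8}$$

Integrating out $W$ shows that $\xi_1$ has density proportional to $(1+\|\xi_1\|^2)^{-(d+1)/2}$. Thus, given $(h,\zeta)$, the vector $B^\top r=-\|\omega\|\xi_1$ has density $\|\omega\|^2\|r\|^{-(d+1)}$ times a factor depending only on $d$. The map $x\mapsto(\zeta,B^\top r)$ is an affine bijection, and Eq. (6) follows. □

Pivots occur when $x^S(\lambda)$ crosses a facet $F_j=\{x\ge0\mid x_j=0\}$. We next bound the mean speed $s_j(\lambda,x)=\mathsf E\big[|\dot x_j|\ \big|\ h,\ x^S(\lambda)=x\big]$ at such a crossing.

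**3.2 Lemma**
*The function $s_j$ has a version that is continuous for $\lambda>0$. Where $x_j=0$, it satisfies $s_j\le(1+\mu\|a\|\,|\zeta|)/\delta$.*

*Proof.* Write $\dot\omega=-e+\mu\zeta a$ as $\alpha_1e_1+\alpha_2e_2$, with $\alpha_2\ge0$ and $e_2\in L^\perp$ a unit vector orthogonal to $e_1$. Put $\xi_2=\Xi e_2$. By Eq. (7),

$$r=\|\omega\|(e_1-B\xi_1),\qquad\dot r=\alpha_1r/\|\omega\|+\alpha_2(e_2-B\xi_2).$$

By Eq. (8), given $\xi_1$ the matrix $W$ is Wishart with $f=d+1$ and $\Sigma^{-1}=I+\xi_1\xi_1^\top$. Hence $u^\top\xi_2$ has the conditional law of $(\|u\|^2+(u^\top\xi_1)^2)^{1/2}\,\eta$, where $\eta$ is a standard normal divided by an independent $\chi_3$ variable. This $\eta$ is symmetric, with $\mathsf E\eta^2=1$ and $\mathsf E|\eta|=2/\pi$.

By Assumption 2.1(c), there is a vector $g$ with $\|g\|\le1/\delta$ and $g^\top A_j=-1$ that is orthogonal to $b$, $e$ and the other columns of $A_S$. Then $x_j=g^\top r$ and $\dot x_j=g^\top\dot r$. Continuity follows, since $\omega$, $\alpha_1$, $\alpha_2e_2$ and $\xi_1$ are continuous in $(\lambda,x)$.

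If $x_j=0$, then $g^\top B\xi_1=g^\top e_1$, so $\dot x_j$ has the conditional law of

$$\alpha_2\Big(g^\top e_2+\big(\|B^\top g\|^2+(g^\top e_1)^2\big)^{1/2}\eta\Big).\tag{9}$$

By Bessel's inequality its second moment is at most $\alpha_2^2\|g\|^2$. Finally, $\alpha_2\le\|\dot\omega\|\le1+\mu\|a\||\zeta|$. □

The next lemma is Rice's formula in our setting. Let $D_S$ be the indicator that $S$ is dual feasible.

**3.3 Lemma**

$$\mathsf EN_d=\frac12+\sum_S\mathsf E\left[D_S\int_0^\infty\sum_{j\in S}\int_{F_j\cap\{\zeta>0\}}s_j\,p_\lambda\ dx\,d\lambda\right].$$

*Proof.* Let $Z$ count the triples $(S,j,\lambda)$ with $D_S=1$, $\lambda>0$, $\zeta>0$ and $x^S(\lambda)\in F_j$. By Eq. (7), $\zeta>0$ means that $S$ has negative slope.

If $\lambda_0<0$, then $Z=0$. If $\lambda_0>0$, then $Z$ counts the positive endpoints of the $N_d$ intervals visited, so $Z=2N_d-1$. The symmetry $z\mapsto-z$ gives $\mathsf EZ=\mathsf EN_d-\frac12$.

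Now fix $S$, $j$ and $h$, and let $f$ be continuous with compact support in $(0,\infty)\times\mathbb R^d$. Let $\lambda(u)$ be the unique solution of $x_j^S(\lambda)=u$. A change of variable gives

$$\int_0^\epsilon\mathsf E\big[f(\lambda(u),x^S(\lambda(u)))\mid h\big]\,du=\int_0^\infty\int_{0<x_j<\epsilon}f\,s_j\,p_\lambda\ dx\,d\lambda.$$

Divide by $\epsilon$ and let $\epsilon\to0$, using bounded convergence on the left and continuity on the right. This shows that, on $\lambda>0$, the point $(\lambda,x)$ at which $x_j$ vanishes has density $s_jp_\lambda$. Integrating and summing gives $\mathsf EZ$. □

The last ingredient shows that the residual is typically much larger than $\lambda$ on the path followed by the method. Write $r(\lambda)$ for the vector $r$ at the optimum of Eq. (3).

**3.4 Lemma**
*For all $\lambda,\varrho>0$,*

$$\mathsf{Prob}\big(\lambda<\lambda_0\wedge\|r(\lambda)\|<\varrho\big)\le\exp\big(-d\lambda^2/(2\varrho^2)\big).$$

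*Proof.* By Eq. (5) we may assume $\varrho>\lambda$. Put $s^2=\varrho^2-\lambda^2$, condition on $z$, and rotate as in Eq. (4). Let $\hat x$ be the least-norm minimizer of the cost over

$$\{x\ge0\mid T_{d-1}(b-Ax)=0\wedge\|b-Ax\|\le s\}.$$

If this set is empty, the event cannot occur. Otherwise put $\hat\lambda=t_d^\top(b-A\hat x)/\|z\|$.

On the event in question, the optimum at $\lambda$ belongs to this set, so $v(\hat\lambda)\le c^\top\hat x\le v(\lambda)$. Since $v$ decreases strictly to the left of $\lambda_0$, this forces $\hat\lambda\ge\lambda$. But $\hat x$ is independent of $t_d$, so the conditional probability is at most $\exp(-\lambda^2\|z\|^2/(2s^2))$. Its mean over $z$ is

$$(1+\lambda^2/s^2)^{-d/2}=(1-\lambda^2/\varrho^2)^{d/2},$$

which is at most the stated bound. □

We can now answer the question of Sect. 1.

**3.5 Theorem**
*Under Assumption 2.1, the row-by-row method almost surely solves the Gaussian projections $T_1\mathscr P,\dots,T_k\mathscr P$ exactly, and*

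$$\mathsf EN\le C\,\Delta\,\delta^{-2}\,k^2\log^{3/2}(nM).$$

The proof uses the divergence theorem to turn the facet integrals of Lemma 3.3 into integrals over the orthant. These can be summed over $S$ at no cost, since at a given $\lambda$ almost surely at most one basis is optimal. Our main vector field increases all basic variables equally; related shifts into a cone appear in [5, 2]. A second field, which preserves the cost, handles the exceptional cases.

*Proof.* Fix $d\ge2$ and put $K=nM$. Define

$$w(\zeta)=\begin{cases}(1+\zeta)_+&\zeta\le0,\\1+\mu\|a\|\zeta&\zeta\ge0,\end{cases}\qquad G=\frac{\mu\zeta_+}{v}.$$

Thus $w\le1+Gv\|a\|$ on the orthant. At the optimal basis $G=(-\dot v/v)_+$, so

$$\int_0^\infty G\,d\lambda\le\log(v_d/v_{d-1}).\tag{10}$$

Here and below, quantities at the optimal basis are taken to be zero when Eq. (3) is infeasible. Let $\Lambda_d=\mathsf E\log(v_d/v_{d-1})$.

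For $K^{-7}\le\lambda\le K^7$, put

$$R=\lambda\sqrt{\frac{d}{72\log K}},\qquad\psi=\min\{1,(\|r\|/R-1)_+\}.$$

For other $\lambda$, put $\psi=0$. The derivative of $\psi$ in $\|r\|$ is at most $2/\|r\|$. By Lemma 3.2, the integrand in Lemma 3.3 is at most $(q_1+q_2)/\delta$, where

$$q_1=\psi wp_\lambda,\qquad q_2=(1-\psi)wp_\lambda.$$

*The term $q_1$.* This function is Lipschitz on the orthant, and has bounded support there because $c_S>0$. Hence

$$\sum_j\int_{F_j}q_1=-\int_{x\ge0}\partial_{\mathbf 1}q_1.$$

Put $u=h^\top A_S\mathbf 1=\|c_S\|_1/\mu>0$. Then $\partial_{\mathbf 1}\zeta=-u/\lambda$, and $\mu\|a\|u\le\Delta\sqrt d$ by Eq. (5). Differentiating the factor $w\exp(-\zeta^2/2)$ therefore contributes to $-\partial_{\mathbf 1}q_1$ the amount

$$\frac u\lambda(w'-\zeta w)\,\psi p_\lambda\le\frac{2u+\Delta\sqrt d}{\lambda}\,p_\lambda.$$

Both $\partial_{\mathbf 1}r$ and $\partial_{\mathbf 1}\omega$ have norm at most $\Delta\sqrt d$. So the remaining factor $\psi\|\omega\|^2\|r\|^{-(d+1)}$ contributes at most

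$$w\Delta\sqrt d\left(\frac2{\|\omega\|}+\frac{d+3}{\|r\|}1_{\|r\|\ge R}\right)p_\lambda\le\Delta\sqrt d\left(\frac2\lambda+\frac{d+3}R+\frac{(d+5)G}\delta\right)p_\lambda,$$

again by Eq. (5).

Now $u\le U:=\max_S\|TA_S\mathbf 1\|$. Gaussian concentration over at most $n^d$ bases gives

$$\mathsf EU\le\Delta\sqrt d\,\big(\sqrt d+\sqrt{2d\log n}\big).$$

We multiply by $D_S$, take expectations, sum over $S$ and integrate over $K^{-7}\le\lambda\le K^7$. By Eq. (10), the contribution of $q_1/\delta$ is at most

$$C\Delta\delta^{-1}d\log^{3/2}K+C\Delta\delta^{-2}d^{3/2}\Lambda_d.\tag{11}$$

*The term $q_2$.* Put $\kappa=\|c_S\|_1/v$ and $V(x)=\mathbf 1-\kappa x$. Then $V_j=1$ on $F_j$ and $c_S^\top V=0$. In particular $\zeta$ and $\omega$ are constant along $V$. Moreover,

$$\operatorname{div}V=-(d-1)\kappa,\qquad\partial_Vr=\kappa(r^\circ-r),\quad\text{where }r^\circ=b_\lambda-A_S\mathbf 1/\kappa.\tag{12}$$

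Apply the divergence theorem on $\{x\ge0\mid\zeta\ge0\wedge v\ge\epsilon\}$. Only the facets $F_j$ carry flux. Since $1/v$ is locally integrable on the orthant for $d\ge2$, we can let $\epsilon\to0$ and obtain

$$\sum_j\int_{F_j\cap\{\zeta>0\}}q_2=-\int_{x\ge0,\ \zeta>0}\operatorname{div}(q_2V).\tag{13}$$

By Eq. (5) and (12), $\|\partial_Vr\|/\|r\|\le2\kappa/\delta+\Delta\sqrt d/\|\omega\|$. Thus

$$\begin{aligned}-\operatorname{div}(q_2V)&\le Cd\,w\left(\frac\kappa\delta+\frac{\Delta\sqrt d}{\|\omega\|}\right)1_{\psi<1}\,p_\lambda\\&\le\frac{Cd}\delta\left(\Delta\sqrt d\,G+\Big(\kappa+\frac{\Delta\sqrt d}{\|b_\lambda\|}\Big)1_{\psi<1}\right)p_\lambda.\end{aligned}$$

The term in $G$ is covered by Eq. (10). For the other term, crude bounds suffice, and we may assume $\Delta\le\sqrt k$.

At the optimum, $\|Tb_\lambda\|\le v\|TA\|_F$ because $c\ge\mathbf 1$. Hence $\kappa\le dM\|TA\|_F/\|Tb_\lambda\|$. The variable $\|Tb_\lambda\|/\|b_\lambda\|$ has law $\chi_d$, and $\mathsf E\chi_d^{-7/4}\le C$ for $d\ge2$. Hölder's inequality shows that $\kappa+\Delta\sqrt d/\|b_\lambda\|$ has $L^{3/2}$ norm at most $CK^2/\|b_\lambda\|$.

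Let $P_\lambda$ be the probability that $\lambda<\lambda_0$ and that $\psi<1$ at the optimum. A second use of Hölder's inequality bounds the contribution of $q_2/\delta$ by

$$C\Delta\delta^{-2}d^{3/2}\Lambda_d+C\delta^{-2}d\,K^2\int_0^\infty\frac{P_\lambda^{1/3}}{\sqrt{1+\lambda^2}}\,d\lambda.\tag{14}$$

This integral is at most $CK^{-2}$, by the following three estimates.

- The range $\lambda<K^{-7}$ contributes at most $K^{-7}$.
- For $K^{-7}\le\lambda\le K^7$, Lemma 3.4 with $\varrho=2R$ gives $P_\lambda\le K^{-9}$.
- For $\lambda>K^7$, Eq. (4) and $\|b-Ax'\|\le1+M$ give $P_\lambda\le\mathsf E|\lambda_0|/\lambda\le CM/\lambda$.

*Summing the stages.* Eq. (11) and (14) give

$$\mathsf EN_d\le C\Delta\delta^{-2}\big(d\log^{3/2}K+d^{3/2}\Lambda_d\big).$$

The $\Lambda_d$ are nonnegative and telescope. Since $v_k\le M$ and $1/v_1\le\max_j|t_1^\top A_j|/|t_1^\top b|$, their sum is $\mathsf E\log(v_k/v_1)\le C\log K$. Summing over $d$ proves the theorem. □

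## 4 Scope of the bound

Thm. 3.5 concerns exact arithmetic and Gaussian projectors. It does not cover the discrete projectors mentioned in [10], or right-hand sides in the span of $k$ columns. Column scaling affects only $M$, whereas row scaling can affect $\delta$. The lower bounds below are for the row-by-row method, not for all pivot rules.

### 4.1 The dependence on $k$

**4.1 Proposition**
*Let $m=100k$, $A=(I_m\,|\,{-I_m})$, $b=\mathbf 1/\sqrt m$ and $c=\mathbf 1$. Assumption 2.1 holds with $\delta=0.99$, $\Delta=1$ and $M=\sqrt m$, and $\mathsf EN\ge k^2/C$.*

*Proof.* An independent set of at most $k$ columns is orthonormal, and the cosine of its angle with $b$ is at most $0.1$. A dependent set contains two opposite columns. This verifies the assumption.

Fix $d\ge9$ and $0<\lambda\le1$. In Eq. (9) we have $\|B^\top g\|\ge1/\sqrt2$, because $A_j-A_i\in L$ for $i\in S$. Projecting orthogonally to the range of $A_S$ sends $\dot\omega$ to $-e$ and $\omega$ to $b'-\lambda e$, where $\|b'\|\ge0.99$. Therefore $\alpha_2\ge\|b'\|/(\|b'\|^2+\lambda^2)^{1/2}\ge0.7$. Since $\eta$ is symmetric, $s_j\ge1/4$ on $F_j$.

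Applying Eq. (12) and (13) with $p_\lambda$ in place of $q_2$ gives

$$\sum_j\int_{F_j\cap\{\zeta>0\}}p_\lambda=\int_{x\ge0,\ \zeta>0}\frac dv\left((d+1)\frac{r^\top r^\circ}{\|r\|^2}-2\right)p_\lambda.$$

Fix $v$ and put $Q=1+\lambda^2+v^2/d$. Since $2v/\sqrt m\le0.1\,Q$, we have

$$r^\top r^\circ\ge0.9\,Q,\qquad\|r\|^2\le1+\lambda^2+\|x\|^2+0.1\,Q.$$

The uniform mean of $\|x\|^2$ on the simplex of cost $v$ is $2v^2/(d+1)$, so that of $\|r\|^2$ is at most $2.1\,Q$. Weighting by $p_\lambda$, which decreases in $\|r\|$ on this simplex, cannot increase the latter mean. By Jensen's inequality, the bracket above has weighted mean at least $\frac37(d+1)-2\ge d/4$. As $v\le v_d$ on the path, Lemma 3.3 yields

$$\mathsf EN_d\ge\frac{d^2}{16}\,\mathsf E\,\frac{\min\{(\lambda_0)_+,1\}}{v_d}.$$

Every dual feasible $y$ has $\|T_d^\top y\|\le\sqrt m$. Also $\mathsf{Prob}(\sigma_{\min}(T_d)<\sqrt m-\sqrt d-s)\le\exp(-s^2/2)$ [7]. Together with Markov's inequality for $\|T_db\|^2$, this gives $v_d\le10\sqrt d$ with probability at least $0.95$.

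In Eq. (4), $\|b-Ax'\|\ge0.99$. A standard normal exceeds $1/2$ with probability at least $0.3$, and $\|z\|\le5\sqrt d$ with probability at least $0.96$. So $\lambda_0\ge1/(11\sqrt d)$ with probability at least $0.26$. Hence $\mathsf EN_d\ge d/C$. Summing over $d$, and using $N\ge1$ for $k<9$, proves the claim. □

### 4.2 The dependence on $\delta$

**4.2 Proposition**
*For every even $q\ge4$, there is an instance satisfying Assumption 2.1 with $k=2$, $n=q+1$, $M\le C$ and $\delta=1/q$, for which $\mathsf EN\ge q/C$.*

*Proof.* Take the $q$ columns $(\cos\frac{2\pi j}q,\sin\frac{2\pi j}q,0)$ with cost 1, and the column $(0,0,1)$ with a large constant cost $M_0$. Let $b=(b',1)/\sqrt2$, where $b'=(\cos\frac\pi q,\sin\frac\pi q)$.

The determinant of $b$ and two independent columns has modulus at least $\sin(\pi/q)/\sqrt2\ge1/q$, which gives (c). Condition (b) holds because opposite columns cannot both be tight and no three vertices of a regular polygon are collinear.

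Write $T=(H\,|\,u)$ with $H$ square. For $M_0$ large, $\|H^{-1}u\|\le M_0/2$ with probability at least $0.9$. In that case the last column is never used, the bases of stage 2 are edges of the polygon, and successive edges are adjacent.

The stage starts at a vertex within angle $\pi/q$ of the line spanned by the first row of $H$. It ends at the edge met by the direction $b'+H^{-1}u$. The angle between that line and that direction is almost surely positive, and by rotational invariance its law does not depend on $q$. With constant probability, a constant fraction of the edges is therefore visited. □

We do not know whether $\delta^{-2}$ can be replaced by $\delta^{-1}$ in Thm. 3.5.

### 4.3 Network flows

Projecting a network flow LP, as suggested in [10], destroys its total unimodularity. A polynomial pivot bound nevertheless holds when the demands are spread out.

**4.3 Corollary**
*Let $\mathscr P$ be a feasible uncapacitated minimum cost flow problem on $n$ arcs, with positive costs satisfying Assumption 2.1(b). Suppose that no $2k$ nodes carry more than half of $\|b\|^2$. Then $\mathsf EN\le Ck^{7/2}\log^{3/2}(nM)$.*

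*Proof.* An independent set $S$ of at most $k$ arcs is a forest. Let $b'$ be the restriction of $b$ to the nodes that $S$ does not touch. Then $b$ has distance at least $\|b'\|\ge1/\sqrt2$ from the range of $A_S$.

For $j\in S$, let $J$ be one of the two node sets into which deleting $j$ splits its tree, and put

$$g=\mathbf 1_J-(b^\top\mathbf 1_J)\,b'/\|b'\|^2.$$

This vector is orthogonal to $b$ and to the other columns of $A_S$. Moreover $|g^\top A_j|=1/\sqrt2$ and $\|g\|^2\le2|J|\le2k$. So Thm. 3.5 applies with $\delta=1/(2\sqrt k)$ and $\Delta=\sqrt k$. □

The condition on $b$ holds, for example, for every assignment problem on at least $4k$ nodes.

## 5 The quantile regression LP

The badly scaled instance in [10] is a quantile regression. For an $m\times p$ table $X$, responses $Y$ and a level $\tau\in(0,1)$, this is the LP

$$\min\{\tau\mathbf 1^\top u^++(1-\tau)\mathbf 1^\top u^-\mid X\beta+u^+-u^-=Y\wedge u^+,u^-\ge0\}.\tag{15}$$

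Let $1\le p<k$, and let $(X\,|\,Y)$ have full column rank. We assume that no $k$ observations dominate the table: for some $\gamma>0$, deleting any $k$ coordinates of any vector in the range of $(X\,|\,Y)$ leaves at least a fraction $\gamma$ of its norm.

This condition depends only on that range, so it is unaffected by any rescaling of the data columns. It holds with $\gamma^2=1/2$ if all leverage scores of $(X\,|\,Y)$ are at most $1/(2k)$.

**5.1 Corollary**
*Under these assumptions, project Eq. (15) by a Gaussian $k\times m$ matrix. Pivot $\beta$ into the basis on the first $p$ rows, and continue with the row-by-row method. The projected LP is solved exactly, and the expected number of pivots is at most*

$$p+C\gamma^{-3}k^2\log^{3/2}\frac{m}{\gamma\min(\tau,1-\tau)}.$$

*Proof.* Let $P$ be the orthogonal projector onto $\ker X^\top$. Eliminating $\beta$ from the first $d>p$ projected rows leaves the condition that $u^+-u^--Y$ be orthogonal to

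$$E_d=\operatorname{range}(T_d^\top)\cap\ker X^\top.$$

Almost surely $\dim E_d=d-p$. The law of the flag $E_{p+1}\subset\dots\subset E_k$ is invariant under rotations of $\ker X^\top$, so the flag is uniformly distributed. The method depends only on this flag. Its run therefore has the same law as a run with $k-p$ Gaussian rows on $A=(P\,|\,{-P})$ and $b=PY$.

Let $u$ have at most $k$ nonzero coordinates, and let $\alpha\in\mathbb R$. Then $P(u+\alpha Y)=u+f$, where $f$ lies in the range of $(X\,|\,Y)$ and $Pf=\alpha PY$. The angle between $u$ and $f$ has sine at least $\gamma$, so

$$\|P(u+\alpha Y)\|\ge\gamma\max\{\|u\|,\ |\alpha|\,\|PY\|\}.$$

Thus the columns of $P$ have norms in $[\gamma,1]$, and after normalization Assumption 2.1(c) holds with $\delta=\gamma$ and $\Delta=1/\gamma$. A dependent set of at most $k-p+1$ columns must contain two opposite columns, so (b) holds as well.

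Finally, $u^+-u^-=PY$ is feasible, with cost at most $\sqrt m\,\|PY\|$. This gives $M\le\sqrt m/(\gamma\min(\tau,1-\tau))$, and Thm. 3.5 applies with $n=2m$. □

## References

[1] Adler, I., Karp, R., Shamir, R.: A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps. Journal of Complexity 3(4), 372–387 (1987)

[2] Bach, E., Huiberts, S.: Optimal smoothed analysis of the simplex method. In: Foundations of Computer Science (FOCS). IEEE (2025)

[3] Borgwardt, K.H.: The Simplex Method: A Probabilistic Analysis. Springer, Berlin (1987)

[4] Brunsch, T., Röglin, H.: Finding short paths on polytopes by the shadow vertex algorithm. In: Automata, Languages, and Programming (ICALP). pp. 279–290. Springer (2013)

[5] Dadush, D., Hähnle, N.: On the shadow simplex method for curved polyhedra. Discrete & Computational Geometry 56(4), 882–909 (2016)

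[6] Dadush, D., Huiberts, S.: A friendly smoothed analysis of the simplex method. SIAM Journal on Computing 49(5) (2020)

[7] Davidson, K., Szarek, S.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1, pp. 317–366. North-Holland, Amsterdam (2001)

[8] Dey, S., Xu, J.: Random projection with linear equalities and inequalities. Tech. Rep. 2610.09324, arXiv (2026)

[9] Gass, S., Saaty, T.: The computational algorithm for the parametric objective function. Naval Research Logistics Quarterly 2, 39–45 (1955)

[10] Liberti, L., Poirion, P.L., Vu, K.: Fast approximate solution of large dense linear programs. Manuscript, CNRS LIX, École Polytechnique (2016)

[11] Muirhead, R.: Aspects of Multivariate Statistical Theory. Wiley, New York (1982)

[12] Spielman, D., Teng, S.H.: Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. Journal of the ACM 51(3), 385–463 (2004)

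[13] Vu, K., Poirion, P.L., Liberti, L.: Random projections for linear programming. Mathematics of Operations Research 43(4), 1051–1071 (2018)
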